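# On Linear Projections onto State-Action Polytopes: Oblivious Routing in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

We study how a violation of the balance equations of a finite Markov decision process can be repaired. Corrections are measured coordinatewise, relative to a point of the state-action polytope. We prove that, at every such point, a single linear rule repairs every imbalance within a factor $O(\log^{10}S)$ of the optimum, where $S$ is the number of states. No communication or mixing assumption is needed. This extends Räcke's theorem on oblivious routing from undirected graphs to arbitrary Markov decision processes. As a consequence, the fluctuations of the whole empirical frequency vector near a given target are governed, up to logarithmic factors, by the variance of one scalar test function.

*Key words:* Markov decision processes; state-action frequencies; oblivious routing; projection constants; concentration

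*MSC subject classification:* Primary: 90C40; secondary: 90C35, 46B07, 60F10

## 1. Introduction

The long-run state-action frequencies of a finite Markov decision process (MDP) satisfy a system of linear balance equations and lie in a polytope $X$. Frequencies observed over a finite horizon violate these equations. Fix $x\in X$, and measure a change in the frequencies by its largest coordinate relative to $x$. The smallest change that removes a given imbalance solves a linear program, and depends nonlinearly on the imbalance. We prove that one *linear* rule does almost as well for all imbalances at once: it loses a factor $O(\log^{10}S)$, where $S$ is the number of states. The factor does not involve the number of actions, the transition probabilities, or $x$. The best earlier bound known to us is $\sqrt S$, which follows from the Kadec–Snobar theorem [23] for any linear system of rank at most $S$.

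The proof rests on a fact that may be useful elsewhere. Map the states of a stationary Markov chain into any normed space. Then the jumps out of each state lie close to a subspace of dimension $O(\log^2S)$: their mean distance from these subspaces is at most $O(\log^2S)$ times the mean norm of the drift. The jumps themselves can be far larger than the drift.

Our starting point is the work of Mannor and Tsitsiklis [15]. They showed that under every policy the empirical frequencies are exponentially unlikely to be far from the polytope, and that in a weakly communicating MDP every point of it can be tracked at an exponential rate. They asked for optimized and matching exponents. Their first bound converts violations of the defining equations into a distance through an unspecified, instance-dependent constant (their Lemma 5.1). Our theorem supplies a different system of equations for which this conversion loses only a polylogarithmic factor. Near a target with irreducible support, this identifies one variance parameter that governs both directions.

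A second reason for the question comes from network flows. For an MDP that moves deterministically along the edges of an undirected graph, a linear repair rule is an *oblivious routing*. Räcke proved that these can be competitive within a polylogarithmic factor [16], and later within the optimal factor $O(\log S)$ [17]. Such routings and the related congestion approximators underlie fast maximum-flow algorithms [12, 13]. The graph constructions use cuts, distances, or electrical networks. These do not transfer directly, because a stochastic action constrains only an average over its successors. For example, under a symmetric random walk on a path, replacing a linear function by a threshold function of the same range multiplies its mean absolute drift by a factor of order $S$.

Among related results, large deviations of controlled frequencies were studied by Altman and Zeitouni [2] and by Li, Kuhn, and Sutter [14]. Concentration for a scalar reward appears in [11, 19], and for the frequencies of a particular tracking rule in [1]. Routing in balanced directed graphs was studied in [8], and the computation of optimal oblivious routings by linear programming in [4]. We borrow several ideas. The passage from average cost to congestion is Räcke's [17], and the formulation through projections follows [12]. Lemma 4.1 uses the variational construction of cells with prescribed masses [3], and the halving argument after it adapts the column sampling of Chierichetti et al. [7]. In §5 we use Shepard's weights [21], random insertion in the spirit of [6, 9, 20], and control by convex functions as in [22].

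Notation is fixed in §2. The main theorem is stated in §3 and reduced there to a decomposition of vector-valued functions. In §4 we prove the low-dimensionality result, and in §5 the decomposition. Empirical frequencies are treated in §6, and open questions in §7. Two technical lemmas are proved in the appendix.

## 2. Problem definition

An MDP consists of a state set $\mathcal S$ with $2\le S<\infty$ elements, a finite set of actions at each state, and transition probabilities $P(s'\mid e)$. Here $e$ denotes a state-action pair, and $s(e)$ is its state. We put
$$L=\lceil\log_2S\rceil+1,$$
so that $L\ge2$ and $2^L\ge2S$. The letter $C$ denotes absolute constants that may change from line to line. All normed spaces are real and finite-dimensional.

For a function $\Phi$ from $\mathcal S$ to a normed space $Y$, its *drift* under $e$ is
$$B\Phi(e)=\sum_{s'}P(s'\mid e)\Phi(s')-\Phi(s(e)).$$
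Let $b_e=P(\cdot\mid e)-\delta_{s(e)}\in\mathbb R^{\mathcal S}$. The *imbalance* of a vector $f$ indexed by pairs is $B^\top f=\sum_ef(e)b_e$. The *state-action polytope* is
$$X=\Big\{x\ge0:\ \sum_ex(e)=1,\ B^\top x=0\Big\}.$$

Fix $x\in X$, let $E$ be its support, and let $m=|E|$. A *flow* is a vector $f\in\mathbb R^E$. Its entries may be negative, since it represents a change in frequencies. Define
$$\|f\|_x=\max_{e\in E}\frac{|f(e)|}{x(e)},\qquad N(\Phi)=\sum_{e\in E}x(e)\|B\Phi(e)\|,$$
with $\|f\|_x=\infty$ for vectors not supported on $E$. Let $\mathcal D=B^\top(\mathbb R^E)$. A *routing* is a linear map $R:\mathcal D\to\mathbb R^E$ such that $B^\top Rd=d$ for all $d\in\mathcal D$.

The balance of $x$ enters the proof of the main theorem only through the next lemma.

**Lemma 2.1.** *Let $G$ be convex on a convex set containing $\Phi(\mathcal S)$, with a subgradient $\gamma_s$ at each $\Phi(s)$. Then*
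$$N(G\circ\Phi)\le2\sum_ex(e)\,\big|\gamma_{s(e)}(B\Phi(e))\big|.$$
*The same holds for concave $G$ and supergradients.*

**Proof.** For a real function $h$, we have $\sum_ex(e)Bh(e)=0$, and so $N(h)=2\sum_ex(e)(Bh(e))^-$. For $h=G\circ\Phi$, convexity gives $Bh(e)\ge\gamma_{s(e)}(B\Phi(e))$. □

We also use two classical facts; see [23]. By *Auerbach's lemma*, every normed space has a basis of unit vectors whose coordinate functionals have norm one. By the *Kadec–Snobar theorem*, every subspace of dimension at most $r$ is the range of a linear projection of norm at most $\sqrt r$.

## 3. Oblivious routing

The following is our main result.

**Theorem 3.1.** *There is an absolute constant $C_0$ such that, with $\alpha=C_0L^{10}$, every MDP and every $x\in X$ admit a routing $R$ satisfying*
$$\sum_{e'\in E}x(e')\,|(Rb_{e'})(e)|\le\alpha\,x(e),\qquad\forall\,e\in E.\tag{1}$$
*In particular,*
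$$\|Rd\|_x\le\alpha\min\{\|f\|_x:B^\top f=d\},\qquad\forall\,d\in\mathcal D.\tag{2}$$
*Such a routing can be found by a linear program of size polynomial in $S$ and $m$.*

Any routing can be written as $(Rd)(e)=x(e)\langle d,g_e\rangle$, for some functions $g_e:\mathcal S\to\mathbb R$. In these terms, (1) says that
$$N(g_e)\le\alpha,\qquad\forall\,e\in E.\tag{3}$$
Thus $m$ fixed test functions measure every imbalance within a factor $\alpha$.

For $\Phi:\mathcal S\to Y$, define
$$N^*(\Phi)=\inf\Big\{\sum_iN(h_i)\|u_i\|:\ \Phi=\sum_ih_iu_i\Big\},$$
where the sums are finite, $h_i:\mathcal S\to\mathbb R$, and $u_i\in Y$. This is a seminorm on a finite-dimensional space, so it is continuous. Clearly $N\le N^*$. The reverse inequality is proved in §§4–5.

**Theorem 3.2.** *For every normed space $Y$ and every $\Phi:\mathcal S\to Y$, we have $N^*(\Phi)\le\alpha N(\Phi)$.*

**Proof of Theorem 3.1.** Denote the left side of (1) by $\operatorname{load}_R(e)$. Fix a strictly positive $c\in\mathbb R^E$, and give $Y=\mathcal D$ the norm
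$$\|d\|=\min\Big\{\sum_ec(e)|f(e)|:B^\top f=d\Big\}.$$
Let $\Lambda$ be any linear projection of $\mathbb R^{\mathcal S}$ onto $\mathcal D$, and put $\Phi(s)=\Lambda\delta_s$. Then $B\Phi(e)=b_e$ for $e\in E$, so $N(\Phi)\le\langle c,x\rangle$.

Given a decomposition $\Phi=\sum_ih_iu_i$, choose flows $f_i$ attaining the norms $\|u_i\|$, and let $Rd=\sum_i\langle d,h_i\rangle f_i$. This is a routing, because $B^\top Rd=\sum_sd(s)\Phi(s)=d$. Also,
$$\langle c,\operatorname{load}_R\rangle\le\sum_iN(h_i)\|u_i\|.$$
Theorem 3.2 therefore gives
$$\inf_R\langle c,\operatorname{load}_R\rangle\le\alpha\langle c,x\rangle,\qquad\forall\,c>0.\tag{4}$$

Consider the set of vectors that dominate $\operatorname{load}_R$ for some routing $R$. It is convex, and it is closed because a bound on the load bounds $R$. If it did not contain $\alpha x$, strict separation would give some $c\ge0$ violating the inequality in (4). Loads are nonnegative, so the violation would persist after adding a small positive vector to $c$. This contradiction proves (1).

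Inequality (2) follows by writing $Rd=\sum_{e'}f(e')Rb_{e'}$. Finally, (3) and the equations $B^\top Rb_e=b_e$ form a linear program in the functions $g_e$, with one auxiliary variable for each absolute value. □

**Corollary 3.1.** *Let $R$ be as in Theorem 3.1.*

(a) *If $B^\top y=d$ has a solution with $0\le y\le x$, then the affine rule $y(d)=\alpha x/2+Rd$ gives a solution with $0\le y(d)\le\alpha x$.*

(b) *If flows $f_j$ satisfy $\sum_j|f_j|\le x$ coordinatewise, then $\sum_j|RB^\top f_j|\le\alpha x$.*

(c) *Let $X_x=(X-x)\cap(x-X)$. There is a linear image $Z$ of a cube such that $X_x\subseteq Z\subseteq2(1+\alpha)X_x$.*

**Proof.** For (a), apply (2) with the flow $y-x/2$. Part (b) follows from (1). For (c), put $f'=f-RB^\top f$ and $\Pi f=f'-(\sum_ef'(e))x$. Then $\Pi$ is a projection of norm at most $2(1+\alpha)$ onto $\{f:B^\top f=0,\ \sum_ef(e)=0\}$. The unit ball of this subspace is $X_x$. Take $Z=\Pi\{f:\|f\|_x\le1\}$. □

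**Remark 3.1.** Replace each edge of a capacitated undirected graph by two opposite deterministic actions, and take $x$ proportional to the capacities. Part (b) then gives a multicommodity oblivious routing with competitive ratio $\alpha$. Grids require a ratio of order $\log S$ [5], so $\alpha$ cannot be replaced by a constant.

**Example 3.1.** The usual correction keeps the action probabilities fixed and solves a Poisson equation, so it has the form $f(e)=\varphi(s(e))x(e)$. Take the path on $S$ vertices with all $x(e)$ equal to $x_0$, and send an amount $x_0$ from one end to the other. A flow of norm one does this. The usual correction needs $\varphi$ to change by one across every edge, and has norm at least $(S-1)/2$.

**Example 3.2.** The theorem fails for weights that are not balanced. Let $I$ be a set of characters of the group $\{0,1\}^k$, containing the trivial one. At a state $0$, let each $a\in\{0,1\}^k$ be an action that draws $\chi\in I$ uniformly and moves to the state $(\chi,\chi(a))$. Give these actions equal weights and all others weight zero. The range of $B$ is then the span of $I$, and the transpose of $RB^\top$ is a projection of $\ell_1$ onto it. Averaging over translations [18] shows that its norm is at least $2^{-k}\sum_a|\sum_{\chi\in I}\chi(a)|$. For random $I$, the expectation of this quantity is of order $2^{k/2}$. Since $S\le2^{k+1}+1$, a loss of order $\sqrt S$ is unavoidable for some $I$.

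## 4. Local low-dimensionality of stationary chains

This section does not involve the MDP. Call $q:\mathcal S\times\mathcal S\to[0,\infty)$ *balanced* if $\sum_yq(z,y)=\sum_yq(y,z)$ for every $z$. Up to normalization, $q$ is the law of two consecutive states of a stationary Markov chain. Put
$$M\Phi(z)=\sum_yq(z,y)\big(\Phi(y)-\Phi(z)\big),\qquad K=257L^2.$$
Balance gives $\sum_zM\Phi(z)=0$.

**Theorem 4.1.** *For every balanced $q$ and every $\Phi:\mathcal S\to Y$, there are linear subspaces $A_z\subseteq Y$ of dimension at most $8L^2$ such that*
$$\sum_{z,y}q(z,y)\operatorname{dist}\big(\Phi(y)-\Phi(z),A_z\big)\le K\sum_z\|M\Phi(z)\|.$$

**Proof.** The minimum of the left side over the subspaces is attained and is continuous in $q$. We may therefore assume that $q$ is strictly positive. For real functions, define the seminorm
$$|h|_z=\sum_yq(z,y)|h(y)-h(z)|,$$
and let $\operatorname{dist}_z$ be the associated distance. The function $g=|h-h(z)|$ satisfies $Mg(z)=|h|_z$ and $Mg\ge-|Mh|$. Since the entries of $Mg$ sum to zero,
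$$|h|_z\le\|Mh\|_1.\tag{5}$$

The central step is that any sufficiently large family of functions with small drift is almost linearly dependent near a typical state.

**Lemma 4.1.** *Let $h_1,\dots,h_k$ satisfy $\|Mh_i\|_1\le2$. There are numbers $\varepsilon_z\ge0$ with $\sum_z\varepsilon_z\le2k$ and the following property. For every $z$ and every $U\subseteq\{1,\dots,k\}$, all but at most $\log_2S$ indices $i\in U$ satisfy*
$$\operatorname{dist}_z\big(h_i,\operatorname{span}\{h_j:j\in U\setminus\{i\}\}\big)\le\varepsilon_z.$$

*Proof of the lemma.* Let $\xi$ be uniform on $\{-1,1\}^k$, and let $h_\xi=\sum_i\xi_ih_i$. Consider the function of $\psi\in\mathbb R^{\mathcal S}$ given by
$$\mathbb E\max_y\big(h_\xi(y)-\psi(y)\big)+\frac1S\sum_y\psi(y).$$
It is convex, piecewise linear, and bounded below, since a maximum is at least an average. Let $\psi$ be a minimizer, and let $\mathcal C_z$ be the set of $\xi$ for which $z$ attains the maximum. Decreasing $\psi(z)$ by a small $\eta>0$ changes the function by $\eta(\mathbf P(\mathcal C_z)-1/S)$. Hence $\mathbf P(\mathcal C_z)\ge1/S$ for every $z$.

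If $\xi\in\mathcal C_z$, then $\psi-h_\xi$ is minimized at $z$. Therefore
$$|\psi-h_\xi|_z=M(\psi-h_\xi)(z)\le M\psi(z)+\sum_i|Mh_i(z)|=:\varepsilon_z.$$
These numbers are nonnegative, and their sum is at most $2k$ because $\sum_zM\psi(z)=0$. By the triangle inequality, $|h_\xi-h_{\xi'}|_z\le2\varepsilon_z$ for all $\xi,\xi'\in\mathcal C_z$.

Given $z$ and $U$, fix the coordinates outside $U$ so that the resulting slice of $\mathcal C_z$ has density at least $1/S$ in $\{-1,1\}^U$. At most $\log_2S$ coordinates in $U$ are constant on this slice. For any other $i\in U$, the slice contains $\xi,\xi'$ with $\xi_i=1$ and $\xi'_i=-1$. Then $(h_\xi-h_{\xi'})/2$ has seminorm at most $\varepsilon_z$, and equals $h_i$ plus a combination of the other functions indexed by $U$. □

We return to the theorem. Let $u_v=M\Phi(v)$ and $\nu(v)=\|u_v\|$. Since $q>0$, the kernel of $M$ consists of the constants, and its range consists of the functions with zero sum. If $\nu=0$, then $\Phi$ is constant and we are done. Otherwise, scale $\Phi$ so that $\nu$ is a probability distribution.

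Fix a state $v_0$, and choose $h_v$ with $Mh_v=\delta_v-\delta_{v_0}$. Since $\sum_vu_v=0$, the function $\Phi-\sum_vh_vu_v$ lies in the kernel of $M$ and is constant. It suffices to find spaces $H_z$ of real functions, of dimension at most $8L^2$, such that
$$\sum_z\sum_v\nu(v)\operatorname{dist}_z(h_v,H_z)\le K.\tag{6}$$
Indeed, let $h_{v,z}\in H_z$ be a best approximation to $h_v$. As $y$ varies, the vectors $\sum_v(h_{v,z}(y)-h_{v,z}(z))u_v$ span a space $A_z$ of dimension at most $\dim H_z$. For these spaces, (6) gives the claimed inequality.

Put $n=8L$. For $j=0,\dots,L-1$, draw $k_j=2^{j+1}n$ independent states from $\nu$, and apply Lemma 4.1 to the corresponding functions $h_v$. Let $\bar\varepsilon_{z,j}$ be the expectation of the resulting $\varepsilon_z$. Then
$$\sum_z\bar\varepsilon_{z,j}\le2k_j.\tag{7}$$

Fix $z$ and a set $W\subseteq\mathcal S$ with $\nu(W)\ge2^{-j}$. We claim that some space of dimension less than $n$ approximates $h_v$ within $4\bar\varepsilon_{z,j}$, in $|\cdot|_z$, for states $v\in W$ carrying at least half the mass of $W$.

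The number of the $k_j$ draws that fall in $W$ is binomial with mean at least $2n$. By Chebyshev's inequality, it is at least $n$ with probability at least $1-2/n\ge7/8$. Condition on this event, and let $U$ index the first $n$ draws in $W$. These are independent with law $\nu(\cdot\mid W)$. Pick $i\in U$ uniformly. The probability that $i$ is exceptional in Lemma 4.1 is at most $1/8$. By Markov's inequality, the conditional probability that $\varepsilon_z>4\bar\varepsilon_{z,j}$ is at most $2/7$. Thus, with probability greater than $1/2$, one draw from $\nu(\cdot\mid W)$ gives a function within $4\bar\varepsilon_{z,j}$ of the span given by $n-1$ other independent draws. Fixing suitable values of those other draws proves the claim.

To build $H_z$, start with $W=\mathcal S$. While $\nu(W)\ge1/S$, take the $j$ with $2^{-j}\le\nu(W)<2^{1-j}$, apply the claim, and delete the approximated states from $W$. The index $j$ increases strictly and stays below $L$. Let $H_z$ be the sum of the spaces obtained, so that $\dim H_z\le nL=8L^2$. For the states that remain, (5) gives $|h_v|_z\le2$. By (7), the left side of (6) is at most
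$$\sum_z\Big(\sum_{j=0}^{L-1}2^{1-j}\cdot4\bar\varepsilon_{z,j}+\frac2S\Big)\le32nL+2\le K.\qquad\square$$

We need the dual form of this theorem, which concerns an arbitrary finite subset of a normed space.

**Proposition 4.1.** *For every $\Phi:\mathcal S\to Y$, there are subspaces $A_z$ of dimension at most $8L^3$, and affine functions $\ell_z:Y\to\mathbb R$ with Lipschitz constant at most $2K$, such that*
$$\operatorname{dist}\big(\Phi(y)-\Phi(z),A_z\big)\le\ell_y(\Phi(y))-\ell_z(\Phi(y)),\qquad\forall\,y,z.\tag{8}$$

**Proof.** Consider the matrices
$$a(z,y)=\operatorname{dist}\big(\Phi(y)-\Phi(z),A'_z\big)+\xi_z\big(\Phi(y)-\Phi(z)\big),$$
where $\dim A'_z\le8L^2$ and the $\xi_z$ are linear functionals of norm at most $K$. They form a compact set. Let $\mathcal K$ be its convex hull.

Given a balanced $q$, take the subspaces from Theorem 4.1, and choose $\xi_z$ with $\xi_z(M\Phi(z))=-K\|M\Phi(z)\|$. Then $\langle q,a\rangle\le0$. Apply the minimax theorem to $\mathcal K$ and the balanced $q$ of total mass one. It gives a single $a\in\mathcal K$ with $\langle q,a\rangle\le0$ for every balanced $q$.

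In particular, every directed cycle has nonpositive weight under $a$. Let $\psi(y)$ be the largest weight of a path, possibly empty, that ends at $y$. Then $a(z,y)\le\psi(y)-\psi(z)$. Writing $a$ as a mixture, we obtain random subspaces $A'_z$ and functionals $\bar\xi_z$ of norm at most $K$ with
$$\mathbb E\operatorname{dist}\big(\Phi(y)-\Phi(z),A'_z\big)\le\psi(y)-\psi(z)-\bar\xi_z\big(\Phi(y)-\Phi(z)\big).$$
Let $A_z$ be the sum of $L$ independent copies of $A'_z$. For each $y$, the distance to $A_z$ exceeds twice this expectation with probability at most $2^{-L}\le1/(2S)$. Some realization therefore works for all $y$. Set $\ell_z(w)=2\psi(z)+2\bar\xi_z(w-\Phi(z))$. □

## 5. Decomposition of vector-valued functions

We now prove Theorem 3.2. Proposition 4.1 gives a low-dimensional approximation to $\Phi$ around each state. We interpolate between these approximations, inserting their centers one at a time, and bound the change in $N^*$ caused by each insertion.

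**Proof of Theorem 3.2.** Put $r=8L^3$, and take $A_z$ and $\ell_z$ from Proposition 4.1. Let $\Pi_z$ be a projection onto $A_z$ of norm at most $\sqrt r$. The function $\Psi=\max_z\ell_z$ is convex and $2K$-Lipschitz. By (8), $\Psi(\Phi(y))=\ell_y(\Phi(y))$. Fix $\varepsilon>0$ and define
$$\begin{aligned}
\Phi_z(y)&=\Phi(z)+\Pi_z\big(\Phi(y)-\Phi(z)\big),\\
D_z(y)&=2\sqrt r\,\big(\Psi(\Phi(y))-\ell_z(\Phi(y))\big)+\varepsilon,\\
\kappa(e)&=2\sqrt r\,\big(|B(\Psi\circ\Phi)(e)|+2K\|B\Phi(e)\|\big).
\end{aligned}$$
Each $\Phi_z$ takes values in a subspace of dimension at most $r+1$. Using (8) and $\|I-\Pi_z\|\le2\sqrt r$, we have, pointwise,
$$D_z\ge\varepsilon,\quad D_z(z)=\varepsilon,\quad\|\Phi-\Phi_z\|\le D_z,\quad|BD_z|\le\kappa,\quad\|B\Phi_z\|\le\kappa.\tag{9}$$
The bound $\kappa$ is the same for all $z$. Lemma 2.1 gives $N(\Psi\circ\Phi)\le4KN(\Phi)$, and hence
$$\bar\kappa:=\sum_ex(e)\kappa(e)\le12K\sqrt r\,N(\Phi).\tag{10}$$

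*The interpolation.* Let $p=4L$ and $T=4^L$, and draw $z_1,\dots,z_T$ independently and uniformly from $\mathcal S$. For $k\le T$, define functions on $\mathcal S$ by
$$\mu_k=\Big(\sum_{i\le k}D_{z_i}^{-p}\Big)^{-1/p},\qquad F_k=\sum_{i\le k}\Big(\frac{\mu_k}{D_{z_i}}\Big)^p\Phi_{z_i}.$$
The weights in $F_k$ sum to one, and $\mu_k\le D_{z_i}$ for $i\le k$. By Hölder's inequality,
$$\sum_{i\le k}\Big(\frac{\mu_k}{D_{z_i}}\Big)^{p-2}\le k^{2/p}\le2.\tag{11}$$
If every state occurs among the draws, then $\mu_T\le\varepsilon$ everywhere. In that case (9) and (11) give
$$\|F_T-\Phi\|\le\mu_T\sum_{i\le T}\Big(\frac{\mu_T}{D_{z_i}}\Big)^{p-1}\le2\varepsilon.\tag{12}$$
At the other end, expanding $F_1=\Phi_{z_1}$ in an Auerbach basis gives $N^*(F_1)\le(r+1)\bar\kappa$.

*One insertion.* Fix $k<T$, and write $\mu=\mu_k$ and $z=z_{k+1}$. Put
$$\rho=(\mu^p+D_z^p)^{1/p},\qquad\theta_{k,z}=(\mu/\rho)^p,\qquad\omega=(\mu/\rho)^{p-2}.$$
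The new center has weight $\theta_{k,z}$ in $F_{k+1}$, and all earlier weights are multiplied by $1-\theta_{k,z}$. Therefore
$$F_{k+1}-F_k=\sum_{i\le k}\Big(\frac\mu\rho\Big)^p\Big(\frac\mu{D_{z_i}}\Big)^p(\Phi_z-\Phi_{z_i}).\tag{13}$$

We first bound the drifts of $\mu$ and $\rho$. The function $\mu$ is concave in $(D_{z_i})_{i\le k}$. Its partial derivatives are $(\mu/D_{z_i})^{p+1}$, and their sum is at most one. Lemma 2.1 gives $N(\mu)\le2\bar\kappa$. Thus $\lambda_k=\kappa+|B\mu|$ satisfies
$$\sum_ex(e)\lambda_k(e)\le3\bar\kappa.\tag{14}$$

The function $\rho-D_z$ is convex in $(\mu,D_z)$. Its partial derivatives are $(\mu/\rho)^{p-1}$ and $(D_z/\rho)^{p-1}-1$. Both have absolute value at most $\omega$, since $1-(D_z/\rho)^{p-1}\le1-(D_z/\rho)^p=\theta_{k,z}$. Define
$$J=\sum_ex(e)\,\omega(s(e))\,\lambda_k(e).$$
Lemma 2.1 gives $N(\rho-D_z)\le2J$. Since $\omega\le1$ and $|BD_z|\le\lambda_k$, it follows that
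$$\sum_ex(e)\,\omega(s(e))\,|B\rho(e)|\le3J.\tag{15}$$

The terms of (13) are handled by the following product rule, proved in the appendix.

**Lemma 5.1.** *Let $p\ge3$, and let real functions on $\mathcal S$ satisfy $0<\mu\le\min\{\rho_1,\rho_2\}$ and $|g|\le\rho_1+\rho_2$. Put $\zeta=\mu^2/(\rho_1\rho_2)$. Then*
$$N(\zeta^pg)\le Cp\sum_ex(e)\,\zeta(s(e))^{p-2}\big(|B\mu|+|B\rho_1|+|B\rho_2|+|Bg|\big)(e).$$

The function $\Phi_z-\Phi_{z_i}$ takes values in a subspace of dimension at most $2r+2$. Expand it in an Auerbach basis of that subspace. By (9), each coordinate $g$ satisfies $|g|\le\rho+D_{z_i}$ and $|Bg|\le2\kappa$. Apply Lemma 5.1 with $\rho_1=\rho$ and $\rho_2=D_{z_i}$, and sum over the coordinates and over $i$. Using (11) and (15), we obtain
$$N^*(F_{k+1}-F_k)\le CrL\,J=CrL\sum_ex(e)\,\theta_{k,z_{k+1}}(s(e))^{1-2/p}\,\lambda_k(e).\tag{16}$$

*Summing over insertions.* A new random center usually receives weight about $1/k$. The precise statement is the next lemma, also proved in the appendix. Let $\mathcal G_k$ be the event, determined by $z_1,\dots,z_k$, that
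$$\frac1S\sum_z\theta_{k,z}(s)\le\frac{10L}k,\qquad\forall\,s\in\mathcal S.$$

**Lemma 5.2.** *With probability at least $1/2$, all the events $\mathcal G_k$, $k<T$, occur and every state appears among $z_1,\dots,z_T$.*

Condition on $z_1,\dots,z_k$, which fixes $\lambda_k$. On $\mathcal G_k$, Jensen's inequality bounds the conditional expectation of $\theta_{k,z_{k+1}}(s)^{1-2/p}$ by $(10L/k)^{1-2/p}\le20L/k$. Combining (14) and (16),
$$\mathbb E\sum_{k<T}I_{\mathcal G_k}N^*(F_{k+1}-F_k)\le CrL^2\bar\kappa\sum_{k<T}\frac1k\le CrL^3\bar\kappa.$$
By Markov's inequality and Lemma 5.2, some realization satisfies both (12) and
$$N^*(F_T)\le CrL^3\bar\kappa\le Cr^{3/2}L^3K\,N(\Phi)\le C_0L^{10}N(\Phi),$$
where we used (10). The constant does not depend on $\varepsilon$. Letting $\varepsilon\to0$ and using the continuity of $N^*$ completes the proof. □

## 6. Fluctuations of the empirical frequencies

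Let $s_t$ and $e_t$ be the state and the state-action pair at time $t$, and let $\hat x_t$ be the empirical distribution of $e_1,\dots,e_t$. Policies may be randomized and history-dependent. The *stationary policy of $x$* chooses actions with probabilities proportional to $x$. In this section we assume that it is irreducible on $\mathcal S_x=\{s(e):e\in E\}$.

Write $\operatorname{Var}_e(h)$ for the variance of $h$ under $P(\cdot\mid e)$, and define
$$\sigma^2=\max_{N(h)\le1}\sum_ex(e)\operatorname{Var}_e(h),\qquad\tau=\max_{N(h)\le1}\ \max_{s,s'\in\mathcal S_x}\big(h(s)-h(s')\big).$$
Both are finite, since $N(h)=0$ forces $h$ to be constant on $\mathcal S_x$. They are the variance and range parameters of Bernstein's inequality for the worst *single* test function. Let
$$\Delta_t=\min_{y\in X}\|\hat x_t-y\|_x,\qquad\mathcal E_t=\{\|\hat x_t-x\|_x\le1/2\}.$$

**Theorem 6.1.** (a) *Under every policy and initial state, if $\varepsilon>0$ and $t\varepsilon\ge4\alpha\tau$, then*
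$$\mathbf P(\mathcal E_t,\ \Delta_t\ge\varepsilon)\le2m\exp\Big(-\frac{t\varepsilon^2}{48\alpha^2\sigma^2+8\alpha\tau\varepsilon}\Big).$$

(b) *Suppose that $\sigma>0$ and $s_1\in\mathcal S_x$. For $\gamma>0$, let $p_t$ be the infimum over all policies of $\mathbf P(\|\hat x_t-x\|_x\ge\gamma/\sqrt t)$. With $Z$ a standard normal variable,*
$$\mathbf P(\sigma|Z|>\gamma)\le\liminf_{t\to\infty}p_t\le\limsup_{t\to\infty}p_t\le2m\exp\Big(-\frac{\gamma^2}{8\alpha^2\sigma^2}\Big).$$

**Proof.** For a real function $h$, consider the martingale
$$M_t(h)=\sum_{u=1}^tI_{\{e_u\in E\}}\big(h(s_{u+1})-h(s_u)-Bh(e_u)\big).$$
Its increments are bounded by $\tau N(h)$. On $\mathcal E_t$, its predictable quadratic variation is at most $\frac32t\sigma^2N(h)^2$. As long as only pairs in $E$ have been used,
$$t\langle\hat x_t,Bh\rangle=h(s_{t+1})-h(s_1)-M_t(h).\tag{17}$$
For a flow $f$, put $\Gamma f=w-(\sum_ew(e))x$, where $w=RB^\top f$. Then $f-\Gamma f$ has zero imbalance and the same total mass as $f$, and
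$$\|\Gamma f\|_x\le2\max_{e\in E}|\langle f,Bg_e\rangle|.\tag{18}$$

(a) On $\mathcal E_t$ we have $\Delta_t\le\|\Gamma\hat x_t\|_x$. Indeed, if this norm is at most $1/2$, then $\hat x_t-\Gamma\hat x_t$ is nonnegative and belongs to $X$. Otherwise, use $y=x$.

If also $\Delta_t\ge\varepsilon$, then (3), (17), and (18) give $|M_t(g_e)|\ge t\varepsilon/2-\alpha\tau\ge t\varepsilon/4$ for some $e\in E$. Freedman's inequality [10] states that a martingale starting at zero, with increments bounded by $b$, satisfies
$$\mathbf P\big(|M_t|\ge a,\ \langle M\rangle_t\le v\big)\le2\exp\big(-a^2/(2v+2ab)\big).$$
Take $a=t\varepsilon/4$, $b=\alpha\tau$, and $v=\frac32t\alpha^2\sigma^2$, and sum over $e\in E$.

(b) For the lower bound, let $h$ attain $\sigma$. As in [15], realize all policies on one probability space, using an independent sequence of successors for each pair $e$. Let $M_t^0$ be the sum, over $e\in E$, of the centered values of $h$ at the first $\lfloor tx(e)\rfloor$ successors of $e$. Then $M_t^0/\sqrt t$ converges in law to $\sigma Z$.

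Suppose that $\|\hat x_t-x\|_x<\gamma/\sqrt t$. Since $\langle x,Bh\rangle=0$, (17) gives $|M_t(h)|\le\gamma\sqrt t+\tau$. Also, each count is within $\gamma\sqrt t$ of $tx(e)$. By Kolmogorov's maximal inequality, $|M_t(h)-M^0_t|$ is then bounded by a variable that is $O_{\mathbf P}(t^{1/4})$ and does not depend on the policy. This proves the lower bound.

For the upper bound, let $k=\lceil t^{2/3}\rceil$. Follow the stationary policy of $x$ for $t-k$ steps, and let $f$ be the resulting vector of counts. The flow
$$f'=(t-k)x-(f-\Gamma f)$$
has zero imbalance and zero total mass, and is $O_{\mathbf P}(\sqrt t)$. With probability tending to one, $y=x+f'/k$ therefore lies in $X$ and satisfies $\|y-x\|_x\le1/2$.

In that case, follow the stationary policy of $y$ for the last $k$ steps. These policies give a compact family of irreducible chains on $\mathcal S_x$, so the additional counts are $ky+O_{\mathbf P}(\sqrt k)$, uniformly in $y$. Consequently,
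$$t(\hat x_t-x)=\Gamma f+O_{\mathbf P}(t^{1/3}).$$
By (17) and the martingale central limit theorem, each $\langle f,Bg_e\rangle/\sqrt t$ is asymptotically normal, with mean zero and variance at most $\alpha^2\sigma^2$. The result follows from (18) and the union bound. □

**Remark 6.1.** The variance term in (a) is optimal for every MDP and every $x$ as above, up to the factor $C\alpha^2$. If $h$ attains $\sigma$, then $\Delta_t\ge|\langle\hat x_t,Bh\rangle|$. Under the stationary policy of $x$, started in $\mathcal S_x$, we have $\mathbf P(\mathcal E_t)\to1$, and $\sqrt t\,\langle\hat x_t,Bh\rangle$ converges in law to $\sigma Z$. Without Theorem 3.1, a union bound over a net of test functions has a prefactor exponential in $S$. It gives typical deviations $\sigma\sqrt{S/t}$, in place of $\alpha\sigma\sqrt{\log(2m)/t}$.

## 7. Conclusions and future directions

The balance equations of every finite MDP have a linear right inverse that is optimal within a polylogarithmic factor, in the relative norm at any point of the state-action polytope. In this respect, arbitrary stochastic dynamics behave like undirected networks and unlike general linear systems.

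Several questions remain. The optimal factor lies between orders $\log S$ and $\log^{10}S$, and we do not know whether stochastic transitions make it larger than for graphs. Our routing is computed by a general linear program, and a nearly linear-time construction could be useful for solving MDPs. Finally, Theorem 6.1 is local to a target, and its tracking part is asymptotic and uses the horizon. It matches the two exponents up to logarithmic factors, but does not give the exact large deviation exponents asked for in [15].

## Appendix

**Proof of Lemma 5.1.** Put $\rho_3=g+2(\rho_1+\rho_2)$. The vector $(\mu,\rho_1,\rho_2,\rho_3)$ takes values in the convex set
$$\Omega=\big\{0<\mu\le\min\{\rho_1,\rho_2\},\ \ \rho_1+\rho_2\le\rho_3\le3(\rho_1+\rho_2)\big\}.$$
Since $g=\rho_3-2\rho_1-2\rho_2$, it suffices to bound $N(\zeta^p\rho_j)$ for $j=1,2,3$.

For $\beta\in\mathbb R^3$, consider the monomial $H_\beta=\mu\prod_{j=1}^3(\mu/\rho_j)^{\beta_j}$ on the positive orthant. Its second derivative in a direction $(\dot\mu,\dot\rho_1,\dot\rho_2,\dot\rho_3)$ is
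$$H_\beta''=H_\beta\Big[\Big(\sum_j\beta_j\eta_j\Big)^2+\sum_j\beta_j\eta_j^2\Big],\qquad\eta_j=\frac{\dot\rho_j}{\rho_j}-\frac{\dot\mu}\mu.\tag{19}$$
To see this, note that $H_\beta$ is homogeneous of degree one, so its Hessian annihilates the radial direction. We may thus assume that $\dot\mu=0$, and differentiate $\log H_\beta$ twice.

Let $H$ be one of the functions $\zeta^p\rho_j$. It equals $H_\beta$, where $\beta$ is $(p-1,p,0)$, $(p,p-1,0)$, or $(p,p,-1)$. Let $G=H_\gamma$ with $\gamma=(p-2,p-2,1)$. By (19), $G$ is convex. On $\Omega$,
$$\frac HG\le\Big(\frac{\mu\rho_3}{\rho_1\rho_2}\Big)^2\le36.$$
Moreover, $\gamma_j\ge1$, $|\beta_j|\le3\gamma_j$, and $\sum_j(\beta_j-\gamma_j)^2\le12$. The bracket in (19) therefore has absolute value at most
$$2\Big(\sum_j\gamma_j\eta_j\Big)^2+27\sum_j\gamma_j\eta_j^2.$$
Hence $|H''|\le972\,G''$ on $\Omega$, and $H=(1000G+H)-1000G$ is a difference of two functions that are convex on $\Omega$.

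All exponents in $G$ and $H$ are at most $2p$ in absolute value, and all variables are at least $\mu$. Every partial derivative of the two convex functions is thus bounded by $CpG/\mu\le Cp\,\zeta^{p-2}$. Apply Lemma 2.1 to each of them, and use $|B\rho_3|\le|Bg|+2|B\rho_1|+2|B\rho_2|$. □

**Proof of Lemma 5.2.** Fix $s$ and $k$, and let $\delta=10L/k$. We may assume that $\delta<1$. Put $w_z=D_z(s)^{-p}$ and $W_k=\sum_{i\le k}w_{z_i}$, so that $\theta_{k,z}(s)=w_z/(w_z+W_k)$.

The function $W\mapsto S^{-1}\sum_zw_z/(w_z+W)$ decreases strictly from one to zero. Let $W^*$ be the point where it equals $\delta$. If the inequality defining $\mathcal G_k$ fails at $s$, then $W_k<W^*$. This implies $\sum_{i\le k}Y_i<1$, where the variables $Y_i=w_{z_i}/(w_{z_i}+W^*)$ are independent, lie in $[0,1]$, and have mean $\delta$. Using $\exp(-y)\le1-y/2$ on $[0,1]$, we obtain
$$\mathbf P\Big(\sum_{i\le k}Y_i<1\Big)\le\exp(1-k\delta/2)=\exp(1-5L).$$
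There are at most $ST\le8^L$ pairs $(s,k)$, and $8^L\exp(1-5L)<1/4$. Finally, since $T\ge4S^2$, the probability that some state is never drawn is at most $S\exp(-4S)<1/4$. □
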